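# The price of forbidding nonzero frequencies in time-invariant optimal control on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much the value of a discrete time optimal control problem increases when the discrete Fourier transform of the control must vanish at $\ell$ nonzero frequencies. For time-invariant problems with bounded costs, a bounded control set and an equilibrium, we bound the increase by $C\ell^2$, with $C$ independent of the horizon $T$, in two settings: a) invertible, continuously controllable systems on closed manifolds with finite fundamental group, with a compact convex control set and no state constraints; b) systems under state and control constraints that are controllable in bounded time and whose equilibrium is interior, hyperbolic and linearly controllable, provided $T\ge C\ell^2$. In setting a) the bound improves to $C\ell$ for prime horizons, and an example on $SO(3)$ shows that this order is optimal. The linear bound comes from a Borsuk–Ulam theorem for the group of time shifts.

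## 1. Introduction

A frequency constraint requires the discrete Fourier transform (DFT) of a control sequence to vanish on a prescribed set, for instance to keep an actuator from exciting a flexible structure. Paruchuri and Chatterjee [15] brought such constraints into the discrete time Pontryagin maximum principle (PMP). Their result was extended to matrix Lie groups in [10], to nonsmooth systems in [11], and to arbitrary smooth manifolds by Assif, Chatterjee and Banavar [2]. Spectral restrictions are also imposed numerically in quantum control [16].

These works characterize or compute constrained controls. They leave open what the constraints cost. We call the increase in the optimal value the *price* of the forbidden frequencies. Over a long horizon $T$ an optimal control may oscillate persistently, and then a single Fourier coefficient has size of order $T$. Filtering that coefficient out changes the control throughout the horizon, and the state goes elsewhere. One therefore expects a price proportional to $T$. This does happen for the zero frequency, and for time-varying costs.

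We show that it does not happen for $\ell$ nonzero frequencies in time-invariant problems with bounded costs, under either of two controllability hypotheses stated in §3. Hypothesis (H1) concerns closed manifolds with finite fundamental group and excludes state constraints. It covers attitude kinematics, the Bloch sphere, and sampled nonholonomic systems on such manifolds. Hypothesis (H2) allows any manifold and state constraints, but needs a hyperbolic equilibrium. We prove the following.

- (I) The price is at most $C\ell^2$. This holds for all $T$ under (H1), and for $T\ge C\ell^2$ under (H2).
- (II) Under (H1) the price is at most $C\ell$ whenever $T$ is prime.
- (III) There is a problem satisfying (H1) in which removing the $\ell$ highest frequencies costs at least $\ell/2$.

All constraints are met exactly. We never filter the control. Instead we cut a nearly optimal trajectory into a few pieces and shift them in time so that their contributions to the forbidden frequencies cancel.

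We have not found an earlier estimate of the price. The nearest general tool is the Shapley–Folkman bound of Aubin and Ekeland [3]. Applied to time blocks of length $L$, it loses order $T/L$ at the junctions and order $\ell L$ in the exceptional blocks. Its error thus grows with $T$, and it does not give exact feasibility. Cancelling finitely many integrals with few cuts goes back to Hobby and Rice [6] and to Alon's necklace theorem [1]. Lazarev and Lieb [12] follow such cuts by an inverse function correction, as we do under (H2). Burago [4] and Tran and Yu [18] cut and rearrange curves to obtain horizon-independent errors when a total displacement is prescribed, which is the analogue of the zero frequency. Sequences with spectral nulls are studied in coding theory [13]. The difficulty particular to our problem is that every cut forces a steering manoeuvre, which itself contributes to the forbidden frequencies. For (II) we use time shifts as the symmetry, because they act on the pieces and on the manoeuvres alike.

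## 2. Preliminaries

We identify sequences on $\mathbb Z_T=\mathbb Z/T\mathbb Z$ with $T$-periodic sequences. A finitely supported sequence on $\mathbb Z$ gives a sequence on $\mathbb Z_T$ by periodization. For $v,w:\mathbb Z_T\to\mathbb R^m$ we write
$$\hat v_\xi=\sum_t v_te^{-2\pi \mathrm i\xi t/T},\qquad(\sigma^sv)_t=v_{t-s},\qquad\langle v,w\rangle=\sum_tv_t^\top w_t,\qquad\|v\|=\frac1T\sum_{t,i}|v^i_t|.$$

Let $\Lambda\subset\mathbb Z_T\setminus\{0\}$ be symmetric, that is, $\Lambda=-\Lambda$. Let $\mathcal P$ be the space of real functions on $\mathbb Z_T$ whose DFT is supported in $\Lambda$. It is shift-invariant and has dimension $|\Lambda|$. By Fourier inversion,
$$\sum_th(t)=0,\qquad\max_t|h(t)|\le|\Lambda|\,\|h\|\qquad(h\in\mathcal P).\tag{2.1}$$
Let $F$ be the orthogonal projection onto $\mathcal V=\mathcal P^m$. It commutes with shifts, and $Fv=0$ exactly when $\hat v$ vanishes on $\Lambda$.

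For a finite group $G$, let $E_dG$ be the join of $d+1$ copies of $G$. Its points are the tuples $(w_i,s_i)_{i=0}^d$ with $s_i\in G$, $w_i\ge0$ and $\sum w_i=1$, where $s_i$ is disregarded if $w_i=0$. The group acts by translating all the $s_i$.

**Theorem 2.1** (Dold [5]; see [14, §6.2]). *Let a nontrivial finite group $G$ act orthogonally on $\mathbb R^d$, freely away from the origin. Then every continuous equivariant map $E_dG\to\mathbb R^d$ has a zero.*

**Theorem 2.2** (Kakutani [8]). *A set-valued map of a nonempty compact convex subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.*

We also use two standard estimates [19].

- By Bernstein's inequality, if $Y_j\in[0,\ell]$ are independent and $\mathbb E\sum Y_j\le Q$, then $\sum Y_j$ deviates from its mean by $Q/16$ or more with probability at most $2e^{-Q/(600\ell)}$.
- By comparison of volumes, the unit sphere of a normed space of dimension at most $\ell$ has a $\frac18$-net with at most $17^\ell$ points.

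## 3. Problem setup

Let $M$ be a smooth $n$-dimensional manifold and let $f:M\times\mathbb R^m\to M$ be continuously differentiable. Let $S\subset M$, and let $U\subset\mathbb R^m$ be bounded. We consider the time-invariant form of the problem in [2]:
$$
\begin{aligned}
&\text{minimize}&&\sum_{t=0}^{T-1}c(x_t,u_t)+c_{\rm fin}(x_T)\\
&\text{subject to}&&x_{t+1}=f(x_t,u_t),\quad x_0=x_{\rm in},\quad x_t\in S,\quad u_t\in U,\\
&&&\hat u_\xi=0\quad\text{for }\xi\in\Lambda.
\end{aligned}\tag{3.1}
$$
Here $x_{\rm in}\in S$, and $c$ and $c_{\rm fin}$ are arbitrary functions with values in $[0,1]$. Since controls are real, we may take $\Lambda$ symmetric. If different frequencies are forbidden in different components, our upper bounds apply to their union.

Let $V_T(\Lambda)$ be the infimum in (3.1), equal to $+\infty$ if the problem is infeasible. The **price** of $\Lambda$ is
$$\Delta_T(\Lambda)=V_T(\Lambda)-V_T(\emptyset).$$

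We assume that there is an equilibrium $(\bar x,\bar u)\in S\times U$. Translating the controls does not affect nonzero frequencies, so we take $\bar u=0$. Let $(A,B)$ be the linearization of $f$ at $(\bar x,0)$.

For a word $w\in U^k$, let $x\cdot w$ be the state reached from $x$. We say that $w$ **steers** $x$ to $x\cdot w$ if all the states visited lie in $S$. A **trajectory** is a sequence $(x_t,u_t)_{t\in\mathbb Z}$ in $S\times U$ obeying the dynamics. A **loop** is a finitely supported control sequence that steers $\bar x$ to $\bar x$. Loops supported in disjoint arcs of $\mathbb Z_T$ add up to the control of a $T$-periodic trajectory, which follows each loop on its arc and rests at $\bar x$ elsewhere.

**Definition 3.1.** Let $S=M$. The system is **continuously controllable** if the following holds for every set $\mathcal K$ of paths $\gamma:[0,1]\to M$ with $\gamma(0)=\bar x$ that is compact in the uniform topology. There are $k$ and continuous maps $\alpha,\beta:\mathcal K\to U^k$ such that
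$$\bar x\cdot\alpha(\gamma)=\gamma(1),\qquad\gamma(1)\cdot\beta(\gamma)=\bar x,$$
and $\alpha(\gamma)=\beta(\gamma)=0$ if $\gamma$ is constant.

We work under either of two hypotheses.

- **(H1)** $S=M$ is closed and connected, with finite fundamental group. The set $U$ is compact and convex, each $f(\cdot,u)$ with $u\in U$ is a homeomorphism, and the system is continuously controllable.
- **(H2)** The point $(\bar x,0)$ is interior to $S\times U$. The pair $(A,B)$ is controllable, and $A$ has no eigenvalue of modulus one. For some $k$, every state in $S$ can be steered to $\bar x$, and from $\bar x$, in $k$ steps.

The next proposition, proved in §5.5, supplies systems satisfying (H1).

**Proposition 3.2.** *Let $S=M$ be closed and connected, and let $0$ be interior to $U$. The system is continuously controllable in each of these cases:*

*(a) the maps $f(\cdot,u)$ are isometries of one Riemannian metric, and $(A,B)$ is controllable;*

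*(b) $f(\cdot,u)$ is the time-one flow of $\sum_iu^iX_i$, where $X_1,\dots,X_m$ are smooth bracket-generating vector fields.*

Case (a) includes the attitude kinematics $f(x,u)=x\exp(u^\times)$ on $SO(3)$, where $u^\times$ is the skew-symmetric matrix of $u\in\mathbb R^3$. It also includes the single-input system $f(x,u)=R_3(\vartheta)R_1(u)x$ on $S^2$, where $R_i$ is rotation about the $i$th axis and $\vartheta\notin\pi\mathbb Z$.

## 4. Main result

**Theorem 4.1** (Price of frequency constraints). *Assume (H1) or (H2). There is a constant $C$, depending only on the system and the sets $S$ and $U$, such that the following hold for all costs and initial states as in §3, all $T$, and all symmetric $\Lambda\subset\mathbb Z_T\setminus\{0\}$ with $\ell=|\Lambda|\ge1$.*

*(i) If $T\ge C\ell^2$, then $\Delta_T(\Lambda)\le C\ell^2$.*

*(ii) If $T$ is a power of two, $\Lambda$ is a union of $r$ disjoint nonempty bands of consecutive frequencies, and $T\ge Cr\ell$, then $\Delta_T(\Lambda)\le Cr\ell$.*

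*(iii) If (H1) holds and some prime divisor of $T$ divides no element of $\Lambda$, then $\Delta_T(\Lambda)\le C\ell$. When $T$ is prime, the divisibility condition holds for every $\Lambda$.*

*Under (H1) the lower bounds on $T$ in (i) and (ii) may be dropped.*

The linear dependence on $\ell$ in (ii) and (iii) cannot be improved.

**Proposition 4.2.** *Consider the attitude kinematics on $SO(3)$, with $U$ the closed unit ball, $x_{\rm in}=I$ and $c_{\rm fin}=0$. There is a smooth cost $c$ with values in $[0,1]$ such that, for all $k\ge0$ and $T>2k+1$, the band $\Lambda=\{k+1,\dots,T-k-1\}$ satisfies $\Delta_T(\Lambda)\ge|\Lambda|/2$.*

For this problem and prime $T$, the largest price of $\ell$ nonzero frequencies therefore lies between $\ell/2$ and $C\ell$, for every possible value of $\ell$.

### Discussion

**Remark 4.3.** The zero frequency must be excluded, and the cost must be time-invariant. Take the system of Proposition 4.2. With $c=|u-e_1|^2/4$, the constraint $\sum u_t=0$ has price $T/4$. With $c_t=|u-e_1\cos(2\pi\xi t/T)|^2/4$, forbidding $\pm\xi$ has price at least $T/8$. Both statements follow by expanding the square.

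**Remark 4.4.** Controllability in bounded time is not enough. Let $f(x,u)=u$, $S=U=\{-1,0,1\}$, $c=(1+xu)/2$ and $c_{\rm fin}=0$, so that $V_T(\emptyset)\le1$. Let $T$ be prime. Since $1+z+\dots+z^{T-1}$ is irreducible over $\mathbb Q$, forbidding any nonzero frequency forces the control to be constant. The cost is then at least $(T-1)/2$.

**Remark 4.5.** The PMP of [2] carries an abnormal multiplier because the constraints may be degenerate. Under (H1) our proof needs no rank condition on the frequency constraints. The forbidden set may contain the resonance of the plant, such as the angular frequency $\vartheta$ in the example on $S^2$.

**Remark 4.6.** The proof uses fixed point theorems and gives no efficient algorithm. We do not know whether $\ell^2$ in (i) can be lowered to $\ell$ for all horizons. The proof of (iii) needs a group of time shifts acting freely on $\mathcal V\setminus\{0\}$, and for composite $T$ there may be no nontrivial one.

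## 5. Proof of the main result

The proof has four steps.

- Step 1: We reduce the theorem to rearranging an arbitrary trajectory with few cuts.
- Step 2: We close up segments of a trajectory into loops. Under (H1) we do so continuously in the endpoints.
- Step 3: We cancel the forbidden frequencies with $O(\ell)$ cuts under the assumptions of (iii).
- Step 4: We cancel them with $O(\ell^2)$ cuts in general.

Constants depend only on the system, $S$ and $U$. In particular, they do not depend on the trajectory being rearranged.

### 5.1. Step 1

**Definition 5.1.** A $T$-periodic trajectory is an **$N$-patchwork** of a trajectory $g$ if some $T$ consecutive instants can be split into at most $N$ intervals of the following two kinds: single instants, and intervals on which it coincides with a time shift of $g$ in both state and control.

Under either hypothesis there is $\tau\ge1$ such that any state in $S$ can be steered to any other in $\tau$ steps, by way of $\bar x$. Under (H1), apply Definition 3.1 to the minimizing geodesics from $\bar x$ of some Riemannian metric.

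**Lemma 5.2.** *Let $T\ge3\tau N$. There is a trajectory $g$ with the following property: if some $N$-patchwork of $g$ has a control $v$ with $Fv=0$, then $\Delta_T(\Lambda)\le16\tau N$.*

*Proof.* Let $W_k$ be the infimum of the running cost of $k$ admissible steps, with free initial state. Splitting paths gives $W_j+W_k\le W_{j+k}$. Joining two paths in $\tau$ steps and discarding the last $\tau$ steps gives $W_{j+k}\le W_j+W_k+\tau$. By Fekete's lemma, $\bar c=\lim W_k/k\in[0,1]$ exists and
$$\bar ck-\tau\le W_k\le\bar ck.$$
Define the *excess* of a path of $k$ steps as its running cost minus $\bar ck$. Excess is additive and is always at least $-\tau$.

Put $P=\lfloor T/N\rfloor\ge3\tau$. Take a path of $P-2\tau$ steps with excess at most $1$. Prepend $\tau$ steps from $x_{\rm in}$ and append $\tau$ steps back to $x_{\rm in}$. The result has excess at most $3\tau$, and we let $g$ be its periodic repetition.

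A segment of $g$ of length $k$ is obtained from at most $k/P+2$ full periods by removing two paths. Its excess is therefore at most $3\tau k/P+8\tau$. Hence one period of an $N$-patchwork has excess at most $3\tau T/P+8\tau N\le14\tau N$.

One interval of the patchwork has length at least $P$, so the patchwork visits $x_{\rm in}$. Shift this visit to time $0$, which preserves $Fv=0$. We obtain a feasible solution of (3.1) with cost at most $\bar cT+14\tau N+1$. Since $V_T(\emptyset)\ge\bar cT-\tau$, the claim follows. ∎

### 5.2. Step 2

**Proposition 5.3.** *There is an integer $K$ such that every trajectory $g=(x_t,u_t)$ admits loops $\Gamma(a,b)$, $a\le b$, with these properties:*

*(a) $\Gamma(a,b)$ is supported in the open interval $(a,b)$;*

*(b) its trajectory coincides with $g$ at all instants in $[a+K,b-K]$.*

*Under (H1), $a$ and $b$ range over the reals, and each entry of $\Gamma(a,b)$ is continuous in $(a,b)$. Under (H2), they range over the integers, and $\Gamma(a,b)$ vanishes for $t\le a+n$.*

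*Proof.* Under (H2), enlarge $k$ so that $k\ge n+1$, and put $K=2k$. Set $\Gamma(a,b)=0$ if $b-a<3k$. Otherwise steer from $\bar x$ to $x_{a+2k}$ during $[a+k,a+2k)$, follow $g$, and steer back to $\bar x$ during $[b-k,b)$.

Now assume (H1).

*Reduction to simply connected $M$.* Let $\pi:\tilde M\to M$ be the universal cover, which is compact, and fix $\tilde x$ over $\bar x$. Lift $f$ to $\tilde M\times U$ so that $(\tilde x,0)$ is an equilibrium. The lifted maps are homeomorphisms, trajectories lift, and loops project to loops.

The lifted system is continuously controllable. To see this, enlarge a given compact set of paths from $\tilde x$ to include all the initial parts $\gamma_\mu=\gamma(\mu\,\cdot)$, $\mu\in[0,1]$. Take $\alpha,\beta$ for the projected set. Then $\mu\mapsto\tilde x\cdot\alpha(\pi\gamma_\mu)$ is a continuous lift of $\pi\gamma$ starting at $\tilde x$, so it equals $\gamma$. Likewise $\mu\mapsto\gamma(\mu)\cdot\beta(\pi\gamma_\mu)$ lifts a constant path, so it equals $\tilde x$. We may thus assume that $M$ is simply connected.

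*Entering $g$.* Choose $k_0$ such that every state is reached from $\bar x$ in $k_0$ steps. For $j\in\mathbb Z$ choose $w_j\in U^{k_0}$ with $\bar x\cdot w_j=x_j$. For $\lambda\in[0,1]$ put
$$w_{j,\lambda}=(1-\lambda)(w_j,u_j)+\lambda(0,w_{j+1})\in U^{k_0+1}.$$
Let $y_j(\lambda)$ be the unique state that $w_{j,\lambda}$ steers to $x_{j+1}$. Then $y_j$ is a closed curve based at $\bar x$. Such a curve depends continuously on the pair of words being interpolated, so all of them lie in a compact set $\mathcal Y$ of closed curves at $\bar x$ that is independent of $g$.

Choose a finite net in $\mathcal Y$ with mesh below the injectivity radius of $M$, and fix a based null-homotopy of each of its members. Let $y$ be a member close to $y_j$. Let $\gamma_{j,\lambda}$ run from $\bar x$ to $y(\lambda)$ along the null-homotopy, and then to $y_j(\lambda)$ along the minimizing geodesic. This path depends continuously on $\lambda$ and is constant for $\lambda=0,1$. All such paths form an equicontinuous family independent of $g$. Definition 3.1, applied to its closure, provides a map $\alpha$ with values in some $U^{k_1}$.

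Consider the control which applies $\alpha(\gamma_{j,\lambda})$, then applies $w_{j,\lambda}$ at the instants $j-k_0,\dots,j$, and then equals $u_t$ for $t>j$. It is zero at earlier instants. The parameters $(j,1)$ and $(j+1,0)$ give the same control. Denote it by $E_a$, where $a=j+\lambda-k_0-k_1-1$. Then $E_a$ is continuous in $a\in\mathbb R$ and vanishes for $t\le a$. Its trajectory from $\bar x$ coincides with $g$ for $t\ge a+K_1$, where $K_1=k_0+k_1+2$.

*Leaving $g$.* Put $k=K_1+2$. Apply Definition 3.1 to the paths $\mu\mapsto\bar x\cdot(\mu w)$, $w\in U^k$. This gives a continuous map $\kappa:U^k\to U^{k_2}$ such that $\kappa(0)=0$ and $(w,\kappa(w))$ steers $\bar x$ to $\bar x$. For a control $w$ supported in $[j-k,j-1]$, let $\kappa_jw$ be the corresponding closing word, placed so that it starts at time $j$.

For $w$ supported in $[j-K_1,j]$ and $\lambda\in[0,1]$, put
$$\kappa_{j,\lambda}w=(1-\lambda)\kappa_{j+1}w+\lambda\kappa_{j+2}w.$$
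Let $\gamma^{w,\lambda}(\mu)$ be the state at time $j+k_2+2$ generated from $\bar x$ by $\mu w+\kappa_{j,\lambda}(\mu w)$. This is a path from $\bar x$, and it is constant if $\lambda\in\{0,1\}$ or $w=0$. These paths form a compact set, independent of $j$ by time-invariance. Let $\beta$, with values in $U^{k_3}$, be given by Definition 3.1 for this set.

For real $a,b$ define
$$\chi_b(t)=\min\{1,\max\{0,b-t\}\},\qquad a^*=\max\{a,b-K_1-1\},\qquad w=\chi_bE_{a^*}.$$
Write $b=j+\lambda$ with $j\in\mathbb Z$ and $\lambda\in[0,1]$. Then $w$ is supported in $[j-K_1,j]$. The controls $w$ and $\chi_bE_a$ generate the same states at all times $t\ge b-1$. Indeed, if $a^*\ne a$, both are at $x_t$ at the first such instant, and they are equal from then on. Hence
$$\Gamma_0(a,b)=\chi_bE_a+\kappa_{j,\lambda}w+\bigl(\beta(\gamma^{w,\lambda})\text{ starting at time }j+k_2+2\bigr)$$
is a loop. Its three terms have disjoint supports and take values in $U$, by convexity.

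The two expressions for $\Gamma_0$ at an integer $b$ agree, so $\Gamma_0$ is continuous. It vanishes if $b\le a$. It is supported in $(a,b+K_2)$, where $K_2=k_2+k_3+2$, and it follows $g$ on $[a+K_1,b-1]$. Take $\Gamma(a,b)=\Gamma_0(a,b-K_2)$ and $K=\max\{K_1,K_2+1\}$. ∎

### 5.3. Step 3

**Proposition 5.4.** *Assume (H1), and let a prime $p$ divide $T$ but no element of $\Lambda$. Put $d=m|\Lambda|\ge1$. Then every trajectory has a $(2K+4)(4d+4)$-patchwork whose control $v$ satisfies $Fv=0$.*

*Proof.* Let $G\subset\mathbb Z_T$ be the subgroup generated by $T/p$. The shift by $T/p$ multiplies $\hat v_\xi$ by $e^{-2\pi\mathrm i\xi/p}$, which is a primitive $p$th root of unity for $\xi\in\Lambda$. So $G$ acts freely on $\mathcal V\setminus\{0\}$, and $\dim\mathcal V=d$. By Theorem 2.1 it suffices to construct a continuous equivariant map $z\mapsto v(z)$ from $E_dG$ to the controls of such patchworks. Then $Fv(z)$ has a zero.

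*Construction.* Let $z=(w_i,s_i)_{i=0}^d$. On the circle $\mathbb R/T\mathbb Z$ put
$$J_i=\Bigl[s_i,\ s_i+\frac{Tw_i}{\max_jw_j}\Bigr),\qquad I_i=J_i\setminus\bigcup_{j>i}J_j.$$
Some $J_i$ is the whole circle, so the sets $I_i$ partition the circle. We want to follow $g$, delayed by $s_i$, on $I_i$. A cut cannot appear suddenly in the middle of a piece without destroying continuity, so each new cut will travel to its place from $s_i$.

For $t=0,\dots,T-1$, let $q_{i,t}$ be the length of $I_i\cap[s_i+t,s_i+t+1)$, and put
$$r_{i,t}=t\,\min\{1,\,2-2q_{i,t}\}.$$
Sort the numbers $r_{i,0},\dots,r_{i,T-1},T$ as $0=a_{i,0}\le\dots\le a_{i,T}=T$. We call the points $s_i+a_{i,j}$ the *cuts of layer $i$*. Define
$$v(z)=\sum_{i=0}^d\sum_{j=0}^{T-1}\sigma^{s_i}\Gamma(a_{i,j},a_{i,j+1}).$$

If $q_{i,t}\le\frac12$, then $r_{i,t}=t$. In particular, if $w_i=0$, every instant is a cut of layer $i$, and that layer vanishes by Proposition 5.3(a). Thus $v$ is well defined on $E_dG$. It is continuous because the lengths $q_{i,t}$, the operation of sorting, and $\Gamma$ are continuous. It is equivariant because translating all the $s_i$ leaves the $q_{i,t}$ unchanged.

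An integer $t\in(a_{i,j},a_{i,j+1})$ has $q_{i,t}>\frac12$. A unit cell has more than half of its length in at most one set $I_i$. The loops in the sum therefore occupy disjoint arcs, and $v(z)$ is the control of a periodic trajectory.

*Counting the intervals.* Mark each instant $t$ whose cell $[t,t+1)$ contains an endpoint of some $J_i$. There are at most $2d+2$ of these. Also mark each point $s_i+r_{i,t}$ with $\frac12<q_{i,t}<1$. Each of the latter comes from a marked cell, and each marked cell gives at most one. So there are at most $4d+4$ marks.

Remove the instants within distance $K+1$ of a mark. At most $(2K+3)(4d+4)$ instants are removed, and at most $4d+4$ arcs remain. Consider a remaining arc, enlarged by $K$ on each side. Its cells contain no endpoint of any $J_j$, so they lie in a single set $I_i$. Every cut of layer $i$ is either a mark or an instant $s_i+t$ with $q_{i,t}\le\frac12$. Hence the enlarged arc contains no cut of layer $i$. By Proposition 5.3(b), the trajectory coincides with a shift of $g$ on the original arc. ∎

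### 5.4. Step 4

We need two lemmas, for which we claim no novelty. The first is a Shapley–Folkman statement for connected sets, proved with Kolmogorov's shifted grids [9]. The second adapts Schechtman's random sampling argument [17].

**Lemma 5.5.** *Let $Z_1,\dots,Z_Q$ be nonempty compact path-connected subsets of a Euclidean space of dimension at most $d$. Suppose that for every $\theta$,*
$$\sum_j\max_{z\in Z_j}\langle\theta,z\rangle\ \ge\ d\,\max_j\max_{z,z'\in Z_j}\langle\theta,z-z'\rangle.$$
*Let $Z_j^0\subset Z_j$ be compact sets with the same convex hulls as the $Z_j$. Then $0=\sum z_j$ for some $z_j\in Z_j$, with $z_j\in Z_j^0$ for all but at most $d$ indices.*

*Proof.* Fix $\delta>0$. For each $j$ take the grid of cubes of side $\delta$, translated by $(j\delta/Q)(1,\dots,1)$. The *core* of a cube consists of its points at distance at least $\delta/(3Q)$ from its boundary. Each coordinate of a point $\theta$ is closer than this to a wall of at most one grid. So $\theta$ lies in a core of all but at most $d$ grids.

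Fix a base point in $Z_j$. For each cube of the $j$th grid, choose a path in $Z_j$ from the base point to a point of $Z_j^0$ that maximizes the inner product with the centre of the cube. For $\theta$ in the cube, let $z_j(\theta)$ be the point of this path with parameter $\min\{1,3Q\operatorname{dist}(\theta,\text{boundary})/\delta\}$. Then $H=\sum z_j$ is continuous. The hypothesis gives $\langle\theta,H(\theta)\rangle\ge-R\delta$, with $R$ independent of $\delta$ and $\theta$.

If $H$ has no zero in the closed unit ball, Brouwer's theorem gives $\theta=-H(\theta)/|H(\theta)|$. In either case $|H(\theta)|\le R\delta$ for some $\theta$. Let $\delta\to0$ and use compactness. ∎

**Lemma 5.6.** *Let $\ell\ge\max\{1,|\Lambda|\}$, let $Q\ge3000\ell^2$ be even, and let $L=\lfloor T/(20Q)\rfloor\ge1$. There is a set $\mathcal B\subset\mathbb Z_T$ of at most $Q$ points, whose consecutive gaps lie in $(L,160L]$, such that*
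$$\tfrac12Q\|h\|\le\sum_{b\in\mathcal B}|h(b)|\le2Q\|h\|\qquad(h\in\mathcal P).\tag{5.1}$$

*Proof.* For $j\in\mathbb Z_Q$ choose $y_j$ independently and uniformly in the arc $[jT/Q,(j+1)T/Q)$. Keep $j$ if the forward distance from $y_{j-1}$ to $y_j$ is at least $L+1$. Let $\mathcal B$ consist of the points $\lfloor y_j\rfloor$ with $j$ kept.

Since $L+1\le T/(10Q)$, no two consecutive indices are dropped. So the gaps exceed $L$ and are at most $3T/Q+1\le160L$. Also, given $y_j$, the index $j$ is kept with probability at least $9/10$.

Let $\|h\|=1$. Put $Y_j=|h(\lfloor y_j\rfloor)|$ if $j$ is kept and $Y_j=0$ otherwise. Then $Y_j\le\ell$ by (2.1), and $\mathbb E\sum Y_j\in[0.9Q,Q]$. The $Y_j$ with $j$ even are independent, and so are those with $j$ odd. Hence $\sum Y_j\in[\frac34Q,\frac98Q]$ except with probability $4e^{-Q/(600\ell)}<17^{-\ell}$.

Some outcome therefore satisfies these bounds on a whole $\frac18$-net of the unit sphere. The maximum $\Sigma$ of $\sum_b|h(b)|$ over the sphere then obeys $\Sigma\le\frac98Q+\frac18\Sigma$, so $\Sigma\le\frac97Q$. The minimum is at least $\frac34Q-\frac18\Sigma>\frac12Q$. ∎

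**Proposition 5.7.** *Assume (H1) or (H2). There is $C$ such that, whenever $\ell\ge\max\{1,|\Lambda|\}$ is an integer and $T\ge C\ell^2$, every trajectory has a $C\ell^2$-patchwork whose control $v$ satisfies $Fv=0$.*

*Proof.* Put $d=m\ell$ and $Q=C_0\ell^2$, where $C_0\ge3000m$ is an even integer fixed below. Assume $T\ge20(n+1)Q$, and take $L$ and $\mathcal B$ from Lemma 5.6. The half-open arcs between consecutive points of $\mathcal B$ are called *windows*.

*Fillings.* A *tile* is an interval $[s,s+\nu)$ with integer endpoints and $1\le\nu\le L$. For an integer $0\le i\le\nu$ and real $a\in[i,\nu]$, define the *move*
$$D_{\nu,i,a}=\Gamma(0,a)+\sigma^i\Gamma(a-i,\nu-i)-\Gamma(0,\nu).$$
Under (H2), use this formula for integer $a$ and interpolate linearly. A *filling* of the tile is a sequence $\sigma^s(\Gamma(0,\nu)+D_{\nu,i,a})$. At $a=\nu$ this is the *plain* filling $\sigma^s\Gamma(0,\nu)$. At $a=i$ it is the sum of the plain fillings of $[s,s+i)$ and $[s+i,s+\nu)$. A move can thus split a tile continuously.

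Fix a reference tiling of each window by at most $160$ tiles. Allow all tilings of the window with at most $400$ endpoints outside the reference tiling. Let $X_j$ be the compact set of all sums of fillings over allowed tilings of the $j$th window.

Any member of $X_j$ can be deformed within $X_j$ to the plain filling of the reference tiling. First make all fillings plain, then insert the missing reference endpoints one at a time, and then delete the other endpoints one at a time. So $X_j$ is path-connected. Moreover, each member differs from the reference filling by a signed sum of at most $560+160+400=1120$ shifted moves.

*The hypothesis of Lemma 5.5.* Fix $\theta\in\mathcal V$. For a move $D$, the function $h_D(s)=\langle\theta,\sigma^sD\rangle$ lies in $\mathcal P$. Let $\rho=\max_D\|h_D\|$, attained at a move $D^*$ with tile length $\nu^*$. By (2.1),
$$\langle\theta,v-v'\rangle\le2240\,\ell\rho\qquad(v,v'\in X_j).\tag{5.2}$$
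We claim that
$$\sum_j\max_{v\in X_j}\langle\theta,v\rangle\ge6Q\rho.\tag{5.3}$$

Put $R=\lfloor T/L\rfloor\ge20Q$, and choose $s_0$ uniformly in $\mathbb Z_T$. Tile the circle using the endpoints $s_0+jL$ for $0\le j\le R$ and $s_0+jL+\nu^*$ for $0\le j<R$. Call the $R$ tiles $[s_0+jL,s_0+jL+\nu^*)$ *special*. Start with the plain filling of this tiling. By (2.1), its inner product with $\theta$ has mean zero. Now modify it twice.

First, split every tile that has a point of $\mathcal B$ in its interior. A tile contains at most one such point. Each tile starts at a uniformly distributed instant, so by (5.1) the expected absolute change in the inner product is at most
$$\sum_{\text{tiles}}\ \sum_{0<i<\nu}\frac1T\sum_{b\in\mathcal B}|h_{D_{\nu,i,i}}(b-i)|\le2Q\rho.$$

Second, add $\sigma^sD^*$ on every unsplit special tile whose starting point $s$ has $h_{D^*}(s)>0$. The positive part of $h_{D^*}$ has mean $\rho/2$, so the expected gain is at least
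$$R\Bigl(\frac\rho2-\frac1T\sum_{0<i<\nu^*}\sum_{b\in\mathcal B}|h_{D^*}(b-i)|\Bigr)\ge10Q\rho-2Q\rho.$$

The resulting tiling has at most $323$ interior endpoints in each window, so the resulting sequence restricts to a member of each $X_j$. This proves (5.3).

Since $6Q\ge2240\,d\ell$, Lemma 5.5 applies to the sets $Z_j=F(X_j)$. It gives $v=\sum v_j$ with $v_j\in X_j$ and $Fv=0$.

Under (H1), $v$ is a sum of at most $1120Q$ shifted loops $\Gamma(a,b)$ whose intervals tile the circle. It is therefore the control of a $1120(2K+1)Q$-patchwork, and we are done.

*Correction under (H2).* Here fillings with noninteger $a$ need not be admissible. In Lemma 5.5, take $Z_j^0$ to be the image of the fillings with integer parameters. Then noninteger parameters occur in at most $d$ windows. Round them down. We obtain the control $v'$ of a $1120(2K+1)Q$-patchwork, differing from $v$ in $O(d)$ bounded entries. By (2.1),
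$$|\langle\theta,v'\rangle|\le C_1\ell^2\|\theta\|\qquad(\theta\in\mathcal V),\tag{5.4}$$
with $C_1$ independent of $C_0$. By Proposition 5.3, this patchwork rests at $(\bar x,0)$ at the instants $b,\dots,b+n$ for each $b\in\mathcal B$. We insert small loops there.

Write $\det(zI-A)=\sum_{t=0}^n\pi_tz^{n-t}$, and put $\omega_0(\eta)=(\pi_0\eta,\dots,\pi_n\eta)$ for $\eta\in\mathbb R^m$. On words of length $n+1$, the derivative of $w\mapsto\bar x\cdot w$ at zero is $w\mapsto\sum_tA^{n-t}Bw_t$. It is surjective, and it annihilates $\omega_0(\eta)$ by the Cayley–Hamilton theorem. The implicit function theorem therefore gives admissible loops
$$\omega(\eta)=\omega_0(\eta)+\omega_1(\eta),\qquad\omega_1(\eta)=o(|\eta|),$$
depending continuously on small $\eta$.

For $\boldsymbol\eta=(\eta_b)_{b\in\mathcal B}$ in the cube $|\boldsymbol\eta|_\infty\le\varepsilon$, put $\Omega_i(\boldsymbol\eta)=\sum_b\sigma^b\omega_i(\eta_b)$ for $i=0,1$. For $\theta\in\mathcal V$ let $\tilde\theta_s=\sum_t\pi_t\theta_{s+t}$, which again lies in $\mathcal V$. The polynomial $\sum\pi_tz^t$ has no zero on the unit circle, so its reciprocal has an absolutely convergent Laurent series there. Hence $\|\theta\|\le C_2\|\tilde\theta\|$, and (5.1) gives
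$$\max_{\boldsymbol\eta}\langle\theta,\Omega_0(\boldsymbol\eta)\rangle=\varepsilon\sum_{b,i}|\tilde\theta^i_b|\ge\frac{\varepsilon Q}{2C_2}\|\theta\|,\qquad|\langle\theta,\Omega_1(\boldsymbol\eta)\rangle|\le o(\varepsilon)\,Q\|\theta\|.$$

Fix $\varepsilon$ so small that the last bound is at most $\varepsilon Q\|\theta\|/(4C_2)$. Then fix $C_0\ge4C_1C_2/\varepsilon$. By (5.4) and the separation theorem, for each $\boldsymbol\eta$ in the cube there is $\boldsymbol\eta'$ in the cube with
$$F\Omega_0(\boldsymbol\eta')=-Fv'-F\Omega_1(\boldsymbol\eta).$$
The set of such $\boldsymbol\eta'$ is convex, and the correspondence has closed graph. Theorem 2.2 gives a fixed point $\boldsymbol\eta$. Then $v'+\sum_b\sigma^b\omega(\eta_b)$ lies in the kernel of $F$. Only $(n+1)Q$ instants at most have been changed, so it is the control of an $O(Q)$-patchwork. ∎

### 5.5. Completion of the proofs

*Proof of Theorem 4.1.* Part (i) follows from Lemma 5.2 and Proposition 5.7. For $T\ge C\ell$, part (iii) follows from Lemma 5.2 and Proposition 5.4.

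For (ii), choose a power of two $q$ with $\ell/(2r)<q\le\ell/r$. Then $q$ divides $T$, and $\Lambda$ contains at most $\ell/q+r<3r$ multiples of $q$. Apply Proposition 5.7 with horizon $T/q$, with forbidden set $\{\xi:q\xi\in\Lambda\}$, and with $3r$ in place of $\ell$. This is allowed when $T\ge9Cr\ell$. Repeating the result $q$ times gives a $9Cr\ell$-patchwork of period $T$. Its DFT vanishes off the multiples of $q$ by periodicity, and at the multiples of $q$ in $\Lambda$ by construction. Now apply Lemma 5.2.

Under (H1) the zero control is always feasible, so $\Delta_T(\Lambda)\le T+1$. This settles the remaining short horizons in all three parts. ∎

*Proof of Proposition 4.2.* Let $y=\exp(e_1^\times)$. Choose neighbourhoods $N_+$ of $(I,e_1)$ and $N_-$ of $(y,-e_1)$ such that $\pm u^1>0$ on $N_\pm$. Take them so small that two consecutive state-action pairs never lie in the same one. Let $c$ be smooth with values in $[0,1]$, zero at the two centres, and equal to $1$ outside $N_+\cup N_-$. The control $(-1)^te_1$ shows that $V_T(\emptyset)=0$.

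Suppose that $\hat u$ vanishes on $\Lambda$. Then $u^1_t$ is sampled from a real trigonometric polynomial of period $T$ and degree at most $k$. Such a polynomial is zero or has at most $2k$ zeros per period. So $u^1_tu^1_{t+1}\ge0$ for at least $T-1-2k=|\Lambda|$ of the instants $t=0,\dots,T-2$. For each of them, the cost at time $t$ or at time $t+1$ equals $1$. Each instant is counted at most twice, and the claim follows. ∎

*Proof of Proposition 3.2.* Given $\mathcal K$ and $\varepsilon>0$, equicontinuity gives $r$ such that consecutive points $y_j=\gamma(j/r)$ are within distance $\varepsilon$ for every $\gamma\in\mathcal K$.

(a) By controllability of $(A,B)$ and the implicit function theorem, there are continuous maps $\kappa_\pm$ from an $\varepsilon$-ball about $\bar x$ to $U^n$, vanishing at $\bar x$, with $\bar x\cdot\kappa_+(y)=y$ and $y\cdot\kappa_-(y)=\bar x$.

Suppose that $w$ steers $y_j$ to $\bar x$. Since $w$ acts isometrically, $y_{j+1}\cdot w$ lies in the ball, and $(w,\kappa_-(y_{j+1}\cdot w))$ steers $y_{j+1}$ to $\bar x$. Similarly, suppose that $w$ steers $\bar x$ to $y_j$. The point $z$ with $z\cdot w=y_{j+1}$ lies in the ball, and $(\kappa_+(z),w)$ steers $\bar x$ to $y_{j+1}$. Starting from the empty word, these recursions define $\beta$ and $\alpha$.

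(b) We use the commutator construction from the proof of Chow's theorem; see [7]. Choose finitely many iterated brackets $Y_i$ spanning every tangent space. For a bracket $Y$ of length $q$ there is a commutator word $w(s)$, with entries $\pm se_j$, such that in charts
$$x\cdot w(s)=x+s^qH(x,s),\qquad H\text{ smooth},\quad H(x,0)=Y(x).$$
For $t\ge0$ use the word $w(t^{1/q})$. For $t<0$ use $w(|t|^{1/q})$ reversed and negated.

Concatenating over the $Y_i$ gives a word $W(\mathbf t)$, continuous in small $\mathbf t=(t_i)$, with $W(0)=0$. The map $(x,\mathbf t)\mapsto x\cdot W(\mathbf t)$ is $C^1$, and its $\mathbf t$-derivative at zero is the surjection $J_x:\mathbf t\mapsto\sum t_iY_i(x)$. Fix a Riemannian metric. By the inverse function theorem, $(x,\zeta)\mapsto(x,x\cdot W(J_x^*\zeta))$ maps a neighbourhood of the zero section of $TM$ homeomorphically onto a neighbourhood of the diagonal. Its inverse yields words that steer $x$ to each $\varepsilon$-close $y$, depend continuously on $(x,y)$, and vanish for $y=x$. Concatenating them along $y_0,\dots,y_r$ gives $\alpha$, and doing so in the opposite order gives $\beta$. ∎
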